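\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{alg}{Algorithm Robust-NLS}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sU}{\mathscr{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Row Sampling for Nonnegative Least Squares\\
for Every Matrix and Every Confidence Level}
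\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative Least Squares (NLS) is the basic subproblem of Nonnegative Matrix
Factorization. Hayashi, Aksoy, Ballard and Park proved that an NLS problem with
$k$ unknowns can be solved to accuracy $\epsilon$, with failure probability
$\delta$, from $O(k\log(k/\delta)+k/(\epsilon\delta))$ rows drawn by leverage
scores. A combination of known methods lowers this to
$O(k\log(1/\delta)/\epsilon)$. We determine the number of rows needed for each
individual matrix as a function of both $\epsilon$ and $\delta$. It is the value
of an explicit convex program, up to a constant factor in the number of rows and
a factor arbitrarily close to one in $\epsilon$. The upper bound is attained by
rows chosen in advance, and it holds for all convex constraints at once. The
lower bound holds for all adaptive algorithms. Leverage scores do not determine
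the answer. For fixed $\epsilon$ and $\delta=e^{-k}$, we give two nonnegative
matrices with the same leverage scores that need $\Theta(k)$ and $\Theta(k^2)$
rows. On a third matrix, sampling by leverage scores needs $\Omega(k)$ times
more rows than the optimum, whatever solver is used.
\end{abstract}

\section{Introduction}
This paper determines how many rows of a Nonnegative Least Squares (NLS) problem
must be read in order to solve it with prescribed accuracy and confidence.
Alternating methods for Nonnegative Matrix Factorization (NMF) and its symmetric
variant (SymNMF) solve NLS problems with a thin coefficient matrix and many right
hand sides, and their cost is often dominated by access to the right hand sides.
Hayashi, Aksoy, Ballard and Park \cite{HABP} reduce this cost by leverage score
sampling. Their main theorem gives a sample size proportional to $1/\delta$,
where $\delta$ is the failure probability. Small values of $\delta$ arise as soon
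as a guarantee is wanted for every right hand side or every iteration.

The usual remedy is to repeat a method of constant success probability
$O(\log(1/\delta))$ times. We show that this is optimal for some matrices and
wasteful for others, and we identify the cost of confidence for every matrix.
The contributions are:
\begin{itemize}
\item a convex program whose value $\Phi(A,\epsilon,\delta)$ describes the sample
complexity of the matrix $A$ at every confidence level,
\item an algorithm that reads $O(\Phi)$ rows, chosen without looking at the right
hand side, and solves the least squares problem over every closed convex set,
\item a matching lower bound for every matrix and every adaptive algorithm,
\item and tight rates for explicit matrices, which show that leverage scores
determine neither the sample complexity nor the best sampling distribution when
$\delta$ is small.
\end{itemize}

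Section~\ref{sec:prelim} gives background, states the main result,
Theorem~\ref{thm:main}, and reviews related work. Section~\ref{sec:upper}
presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower
bound. Section~\ref{sec:examples} evaluates $\Phi$ for several classes of
matrices. The one nonelementary result that we use without proof is stated in
Appendix~\ref{app:mean}.

\section{Preliminaries}\label{sec:prelim}
We first recall the guarantee of \cite{HABP} and then state the new theorem.
Table~\ref{tab:notation} collects the notation. The letter $C$ denotes absolute
constants, and $C_\gamma$ denotes constants bounded by a polynomial in
$1/\gamma$. Their values may change from line to line. Logarithms are natural
unless a base is shown.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l||c|l|}
\hline
Symbol & Meaning & Symbol & Meaning\\ \hline
$A$ & $m\times k$ matrix of rank $k$ & $\|\cdot\|$ & Euclidean or spectral norm\\
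$U$ & orthonormal basis of $\mathrm{range}(A)$ & $[t]_+$ & $\max(t,0)$\\
$u_i^\T$ & $i$th row of $U$ & $y_{\sT}$ & $y$ with entries outside $\sT$ set to $0$\\
$l_i$ & leverage score $\|u_i\|^2$ & $P_V$ & orthogonal projector onto $V$\\
$\sU$ & unit vectors in $\mathrm{range}(A)$ & $L$ & $\log(e/\delta)$\\
$A^\dagger$ & pseudoinverse & $\bar\epsilon$ & $\epsilon/(1+\epsilon)$\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

For $b\in\R^m$ and a nonempty closed convex set $\sC\subseteq\R^k$, let
\[
x_{\sC}=\argmin_{x\in\sC}\|Ax-b\|,\qquad r_{\sC}=b-Ax_{\sC}.
\]
NLS is the case $\sC=\R^k_+$. We write $z^*=U^\T b$, and $r=b-Uz^*$ for the
unconstrained residual, so that $\|r\|\le\|r_{\sC}\|$. Zero rows of $A$ do not
affect $x_{\sC}$ and can only increase the residuals. We assume that they have
been deleted.

\subsection{Leverage Score Sampling for Nonnegative Least Squares}
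Theorem~2.1 of \cite{HABP} draws
\begin{equation}\label{eq:source}
s\ge k\max\big(C\log(k/\delta),\,1/(\epsilon\delta)\big)
\end{equation}
rows independently with probabilities $l_i/k$ and solves the rescaled NLS problem
on those rows. It concludes that
$\|\hat x-x_{\sC}\|\le\sqrt\epsilon\,\|r_{\sC}\|/\sigma_{\min}(A)$ with
probability at least $1-\delta$. The proof obtains this from the stronger
inequality
\begin{equation}\label{eq:goal}
\|A(\hat x-x_{\sC})\|^2\le\epsilon\|r_{\sC}\|^2 ,
\end{equation}
which we take as the goal. The two inequalities are the same when $A^\T A$ is a
multiple of the identity.

An \emph{$(\epsilon,\delta)$-method with $s$ rows} is a randomized algorithm that
knows $A$ and $\sC$, reads at most $s$ distinct entries of $b$, and for every $b$
returns an $\hat x$ satisfying \eqref{eq:goal} with probability at least
$1-\delta$. It may be adaptive, that is, the next entry may depend on the values
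already read.

\subsection{Optimal Row Sampling for Nonnegative Least Squares}
Call $p\in[0,1]^m$ a \emph{feasible profile} for $(A,\epsilon,\delta)$ if
\begin{align}
p_i&\ge\min(1,l_i/\epsilon) &&\text{for every row } i,\tag{P1}\label{P1}\\
\sum_{i=1}^m\Big[(1-p_i)a_i^2-\frac{\epsilon p_i}{L}\Big]_+&\le\bar\epsilon
&&\text{for every } a\in\sU.\tag{P2}\label{P2}
\end{align}
One should think of $p_i$ as the probability of reading row $i$. Condition
\eqref{P1} is the familiar leverage score requirement. Condition \eqref{P2} says
that no vector in the range of $A$ has much mass on a set of rows that is missed
with probability well above $\delta$. Both conditions are convex in $p$, remain
true when $p$ is increased, and hold for $p=(1,\dots,1)$. Define
\[
\Phi(A,\epsilon,\delta)=\min\Big\{\sum_i p_i:\ p\text{ is a feasible profile}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times k}$ have rank $k$, and let $\epsilon,\gamma\in(0,1]$ and
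$\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Given a feasible profile $p$, Algorithm Robust-NLS chooses at most
$C_\gamma\sum_ip_i$ rows, independently of $b$ and $\sC$, and reads $b$ only in
these rows. For every $b$, with probability at least $1-\delta$, its output
satisfies
\begin{equation}\label{eq:main}
\|A(\hat x-x_{\sC})\|^2\le\|A\hat x-b\|^2-\|r_{\sC}\|^2\le(1+\gamma)\,\epsilon\,\|r\|^2
\end{equation}
for all nonempty closed convex sets $\sC$ simultaneously. In particular,
$C_\gamma\Phi(A,\epsilon,\delta)$ rows suffice.
\item[(b)] If $\delta\le1/16$ and $\sC$ has nonempty interior, then every
$(\epsilon/(1+\gamma),\delta)$-method with $s$ rows has
\[
s\ge\frac{\gamma}{1200}\,\Phi(A,\epsilon,\delta).
\]
If $A\ge0$ and $\sC=\R^k_+$, this holds even for methods that are only required
to work when $b\ge0$.
\end{enumerate}
\end{theorem}

We always have $\Phi\le kL/\epsilon$ (Corollary~\ref{cor:explicit}). Part (a),
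applied with $\gamma=1$ and $\epsilon/2$, therefore gives the conclusion of
\cite{HABP} without the term $k\log k$ in \eqref{eq:source} and with
$\log(e/\delta)$ in place of $1/\delta$. For many matrices $\Phi$ is much smaller
still, because $k$ and $L$ enter as a sum. By part (b), no method can improve on
$\Phi$ for any matrix, apart from the stated factors. Parts (a) and (b) are
proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Related Work}

\subsubsection{Row Sampling for Least Squares}
For unconstrained problems and constant $\delta$, Chen and Price \cite{CP} showed
that $O(k/\epsilon)$ rows suffice and that this is optimal for the worst matrix.
They use the randomized form \cite{LS} of the barrier method of \cite{BSS}; see
also \cite{CD}. Larsen and Kolda \cite{LK} proposed hybrid sampling, which keeps
the rows of large leverage deterministically. It is analyzed for NLS in
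\cite{HABP}.

For convex constraints, Gajjar, Kumar, Makkar, Musco and Zhou \cite{GKMMZ} show
that it suffices to solve the unconstrained problem and then project. The last
step of our algorithm is theirs. They also prove a bound
$O(d_{\rm eff}\log(k/\delta)+d_{\rm eff}/(\epsilon\delta))$, where
$d_{\rm eff}\le k$ is computed from an ellipsoid containing $\sC$ and a given
estimate of the optimal residual. For the orthant $d_{\rm eff}=k$. Their bound
does not conflict with Theorem~\ref{thm:main}(b), which concerns methods that
work for residuals of every size.

Combining \cite{CP}, the standard median selection among independent repetitions
(see \cite{HS}), and the projection of \cite{GKMMZ} gives $O(kL/\epsilon)$ rows.
This is the best earlier bound for general NLS problems that we know, and we do
not claim it as new. The contribution of Theorem~\ref{thm:main} is the optimal
dependence on $\delta$ for each matrix.

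\subsubsection{Estimation with High Confidence}
Musco, Musco, Woodruff and Yasuda \cite{MMWY} obtain polylogarithmic dependence on
$1/\delta$ for $\ell_p$ regression by first computing a constant factor solution
and then working with its residual. We follow this plan. They also show that
merely solving a reweighted sampled problem forces a polynomial dependence on
$1/\delta$, so a change of solver is needed. Worst case lower bounds involving
$\delta$ appear in \cite{PPP} for $\ell_1$ regression and in \cite{KR} for
integration. Bounds in which dimension and $\log(1/\delta)$ add are known for
mean estimation \cite{LM,Hop} and, under moment assumptions on the design, for
regression from independent samples \cite{LM2}. Theorem~\ref{thm:main} makes no
such assumption.

Our refinement step calls the mean estimator of \cite{LM,Hop}. Our initial
estimate uses a variant of the sampler of \cite{LS,CP} and a null space argument
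of the kind used in $\ell_1$ decoding \cite{CT}. The main technical step,
Lemma~\ref{lem:rep}, draws on the iterated truncation of Lyubarskii and Vershynin
\cite{LV} and on the golfing scheme of Gross \cite{Gross}.

\section{NLS via Robust Row Sampling}\label{sec:upper}
The algorithm estimates $z^*=U^\T b$ in two stages and then projects onto the
constraint set. The first stage reaches error $O(\|r\|)$, and the second reduces
it to about $\sqrt\epsilon\,\|r\|$. The first stage is the harder one. Its budget
may be only $O(k)$ rows, which is too small for a matrix Chernoff bound or for
$L$ repetitions, and yet it must fail with probability at most $\delta$.

\subsection{Sampling Weights and Structural Conditions}
Fix a feasible profile $p$. Let $K=\lceil C/\gamma^2\rceil$ and
$n_*=\lceil C\log(2/\gamma)\rceil$ with sufficiently large constants, and let
$d=\lceil\log((26+6n_*)/\delta)\rceil$. Then $L\le d\le C_\gamma L$. Define
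\[
\pi_i=\begin{cases}2dp_i/L,&p_i<\gamma/20,\\ d/\epsilon,&p_i\ge\gamma/20,\end{cases}
\qquad \Pi=\sum_i\pi_i,\qquad \eta=\frac{\bar\epsilon}{1-\gamma/20},
\]
and write $\pi(\sT)=\sum_{i\in\sT}\pi_i$. Rows with $p_i\ge\gamma/20$ play the
role of the deterministic rows in hybrid sampling. They are drawn many times but
read once. We have
\begin{equation}\label{eq:budget}
\sum_i\min(1,\pi_i)\le C_\gamma\sum_ip_i,\qquad
\eta\le(1+\gamma/10)\bar\epsilon\le\min(2/3,2\epsilon).
\end{equation}
The error analysis uses the weights only through two Structural Conditions:
\begin{align}
l_i&\le\epsilon\pi_i&&\text{for every }i,\tag{SC1}\label{SC1}\\
\sum_i\big[a_i^2-\epsilon\pi_i/d\big]_+&\le\eta&&\text{for every }a\in\sU.\tag{SC2}\label{SC2}
\end{align}
To verify them, note that a row with $p_i\ge\gamma/20$ has
$a_i^2\le l_i\le1=\epsilon\pi_i/d$. Any other row has
$l_i\le\epsilon p_i\le\epsilon\pi_i$ by \eqref{P1}, and
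\[
(1-\gamma/20)\big[a_i^2-2\epsilon p_i/L\big]_+\le\big[(1-p_i)a_i^2-\epsilon p_i/L\big]_+ .
\]
Summing and using \eqref{P2} gives \eqref{SC2}. For $a\in\sU$ and
$\phi\in\R^m_+$, condition \eqref{SC2} implies
\begin{align}
\sum_i\min(a_i^2,\pi_i/d)&\ge1-\eta\ge1/3,\label{eq:spread}\\
\sum_i\phi_ia_i^2&\le\eta\max_i\phi_i+\frac\epsilon d\sum_i\pi_i\phi_i.\label{eq:frac}
\end{align}
In particular $\Pi\ge d/3$. Also $\Pi\ge k\ge1$ by \eqref{SC1}.

\subsection{The Algorithm}
We fix the following constants, which have not been optimized:
\[
T=700,\quad B=2T+2,\quad B_1=1+\sqrt{40B},\quad B_2=100B_1,\quad K_0=(12BB_2)^2 .
\]
Put $\theta=(K_0d)^{-1/2}$. For a vector $y$ of any length define the Huber type
norm
\begin{equation}\label{eq:norm}
N(y)=\max\{c^\T y:\|c\|\le1,\ \|c\|_\infty\le\theta\}
=\min_{y=y'+y''}\big(\|y'\|+\theta\|y''\|_1\big).
\end{equation}
The two expressions agree by convex duality.

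\paragraph{Barrier samples}
Start with $G_0=0\in\R^{k\times k}$ and $\tau_0=0$. For $t=0,1,\dots$, as long as
$\tau_t<T$, set
\begin{gather*}
M_t^+=\big((1+2\tau_t)I-G_t\big)^{-1},\qquad M_t^-=\big(G_t+(1-\tau_t/2)I\big)^{-1},\\
\omega_{t,i}=K_0\pi_i+24\,u_i^\T(M_t^++M_t^-)u_i,\qquad h_t=1\Big/\sum_i\omega_{t,i}.
\end{gather*}
Draw $i_t=i$ with probability $h_t\omega_{t,i}$, and set
\[
f_t=u_{i_t}/\sqrt{\omega_{t,i_t}},\qquad G_{t+1}=G_t+f_tf_t^\T,\qquad\tau_{t+1}=\tau_t+h_t .
\]
The result is the sampling matrix $S$ given by
$(Sy)_t=y_{i_t}/\sqrt{\omega_{t,i_t}}$. The matrix $X=SU$ has rows $f_t^\T$.

\paragraph{Refinement steps}
A refinement step uses two lists of indices, of lengths $\lceil K\Pi\rceil$ and
$\lceil K^2\Pi\rceil$, all drawn independently with probabilities $\pi_i/\Pi$.
Given $z\in\R^k$, put $y=b-Uz$ and $\phi_i=y_i^2/\pi_i$. Let $\nu$ be the
$(5d)$th largest value of $\phi_i$ on the first list, counted with multiplicity.
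For each index $i$ on the second list form the vector
\begin{equation}\label{eq:Z}
Z=\frac{\Pi}{\pi_i}\,y_i\,\mathbf 1[\phi_i\le\nu]\,u_i .
\end{equation}
Apply the estimator of Theorem~\ref{thm:mean} to these vectors, with failure
probability $e^{-d}$, and add its output to $z$.

\begin{alg}
The input is $A$, $\sC$, $p$, $\epsilon$, $\gamma$, $\delta$ and access to the
entries of $b$.
\begin{enumerate}
\item Independently draw four barrier samples $S_0,\dots,S_3$ and the lists for
$n_*$ refinement steps. If more than $C_\gamma\sum_ip_i$ distinct rows occur,
discard everything and draw again. Read $b$ in the chosen rows, and put
$X_j=S_jU$.
\item For $j=1,2,3$, let $z_j$ be the minimizer of least norm of
$N(S_0b-X_0z)+N(S_jb-X_jz)$.
\item Let $z_{\rm init}=X_0^\dagger\med(X_0z_1,X_0z_2,X_0z_3)$, where the median
is taken entrywise.
\item Apply the $n_*$ refinement steps in turn, starting from $z_{\rm init}$, and
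call the result $\hat z$.
\item Return $\hat x=\argmin_{x\in\sC}\|Ax-U\hat z\|$.
\end{enumerate}
\end{alg}

\paragraph{Computational Complexity}
Given $p$, the expected number of draws is polynomial in $m$, $L$, $1/\epsilon$
and $1/\gamma$. Step~2 consists of second order cone programs, Step~4 takes
polynomial time by Theorem~\ref{thm:mean}, and for NLS Step~5 is a quadratic
program in $k$ variables. The analysis assumes that these convex programs are
solved exactly.

The profiles used in Section~\ref{sec:examples} are explicit. For a general
matrix, a nearly optimal profile can be found by a linear program of size
$O(5^km)$. Take a $1/2$-net $\mathscr N$ of $\sU$ with at most $5^k$ points, and
minimize $\sum_ip_i$ subject to \eqref{P1} and to the inequality in \eqref{P2}
for $a\in2\mathscr N$. Every solution is feasible, because the left side of
\eqref{P2} is convex in $a$ and $\sU$ lies in the convex hull of $2\mathscr N$.
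The optimum is at most $\Phi(A,\epsilon/8,\delta)$. Indeed, for a profile that is
feasible at accuracy $\epsilon/8$, the left side at a point of $2\mathscr N$ is
at most $4\cdot\epsilon/8\le\bar\epsilon$.

\subsection{Analysis of Robust-NLS}
Lemmas~\ref{lem:barrier}--\ref{lem:refine} concern a single draw in Step~1,
without the rejection rule. We account for that rule at the end. In a barrier
sample, $\E_t$ denotes expectation conditional on $i_0,\dots,i_{t-1}$. These
indices determine $M_t^\pm$ and $h_t$.

\subsubsection{Barrier Samples}
\begin{lemma}\label{lem:barrier}
A barrier sample is well defined and almost surely finite. Let $F$ consist of the
rows $f_t^\T$ with $\tau_t<4$. Then the following hold.
\begin{enumerate}
\item[(i)] Always $h_t\le1/2$, $\|f_t\|\le1$, $I\preceq F^\T F\preceq10I$ and
$I\preceq X^\T X\preceq BI$.
\item[(ii)] The expected number of draws of row $i$ is at most $C\pi_i$.
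\item[(iii)] For fixed $r$, with probability at least $1-e^{-d}$ there is a set
$\sO$ of at most $Bd$ steps, determined by $S$ and $r$, such that
$\|(Sr)_{\sO^c}\|^2\le B\|r\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $M_0^\pm=I$. Suppose that $M_t^\pm\succ0$. Then
$\omega_{t,i}\ge K_0\pi_i$, so $h_t\le1/2$ and $\|f_t\|\le1$. By construction,
\begin{equation}\label{eq:iso}
\E_tf_tf_t^\T=h_tI .
\end{equation}
Let $(M,\alpha)$ be $(M_t^+,2)$ or $(M_t^-,1/2)$, and put $Y_1=\alpha h_tM$ and
$Y_2=M^{1/2}f_tf_t^\T M^{1/2}$. Since $1/h_t\ge24\tr M$ and
$\omega_{t,i}\ge24u_i^\T Mu_i$, both matrices lie between $0$ and $I/12$. With
$Y=\pm(Y_1-Y_2)$ we get
\[
M_{t+1}^\pm=M^{1/2}(I+Y)^{-1}M^{1/2}\succ0 .
\]
By induction the process is well defined, and
$(\tau_t/2-1)I\prec G_t\prec(1+2\tau_t)I$ for every $t$. The first value of
$\tau_t$ that is at least $4$ is at most $4.5$, and the first that is at least
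$T$ is at most $T+1/2$. This proves (i), once finiteness is known.

Next, $(I+Y)^{-1}\preceq I-Y+2Y^2$ and
$Y^2\preceq2Y_1^2+2Y_2^2\preceq(Y_1+Y_2)/6$. By \eqref{eq:iso},
\[
\E_t(I+Y)^{-1}\preceq I+\Big(\mp(\alpha-1)+\frac{\alpha+1}3\Big)h_tM=I
\]
in both cases. Hence $\varphi_t=u_i^\T(M_t^++M_t^-)u_i$ is a supermartingale with
$\varphi_0=2l_i$. It follows that
$\sum_{j<t}h_j\varphi_j+(T+1-\tau_t)\varphi_t$, stopped when the sample ends, is
a nonnegative supermartingale. Therefore $\E\sum_th_t\varphi_t\le2(T+1)l_i$. The
expected number of draws of row $i$ is
\[
\E\sum_th_t\omega_{t,i}\le(T+1)(K_0\pi_i+48l_i)\le C\pi_i .
\]
This proves (ii) and finiteness.

For (iii) we may assume $r\ne0$. Put $\chi_t=\min(1,d(Sr)_t^2/\|r\|^2)$. Then
$\E_t\chi_t\le dh_t$, so $\E_te^{\chi_t}\le1+2dh_t\le e^{2dh_t}$. Apply Markov's
inequality to the supermartingale $\exp\sum_t(\chi_t-2dh_t)$. With probability at
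least $1-e^{-d}$ we get $\sum_t\chi_t\le2d(T+1/2)+d=Bd$. Take
$\sO=\{t:\chi_t=1\}$.
\end{proof}

\subsubsection{Representations with Small Coefficients}
The next lemma shows that a fixed direction can be represented without relying
heavily on any one sampled row. The proof works in phases. Each phase moves the
small coefficients of the current remainder onto $F$ and uses fresh rows only to
shrink the few large ones. The costs of the phases then form a geometric series,
and no logarithmic factor appears.

\begin{lemma}\label{lem:rep}
Fix a unit vector $w\in\R^k$. With probability at least $1-e^{-1/\theta^2}$ over
a barrier sample, there is a vector $c$ with
\[
X^\T c=w,\qquad\|c\|\le B_2,\qquad\|c\|_\infty\le B_2\theta .
\]
Consequently, for a fixed subspace $V\subseteq\R^k$ of dimension at most $Bd$,
with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:subspace}
\|P_Vv\|\le2B_2N(Xv)\qquad\text{for all }v\in\R^k .
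\end{equation}
\end{lemma}

\begin{proof}
Condition on the steps that produce $F$, and let $D=F(F^\T F)^{-1}$. By
Lemma~\ref{lem:barrier}(i), we have $F^\T D=I$, $\|D\|\le1$, and
$\|F^\T g\|\le10\|D^\T g\|$ for every $g$.

\emph{Construction.} We reveal the remaining rows one at a time. We maintain
coefficients $c$ and a remainder $\rho$ with $w=X^\T c+\rho$, starting from $c=0$
and $\rho=w$. The phases have parameters $\lambda=1,\frac12,\frac14,\dots$, and
each begins with $\|\rho\|\le\lambda^2$. If $\lambda^2\le\theta$, we add $D\rho$
to the coefficients of $F$. The remainder becomes zero and the construction is
complete. Otherwise put $\beta=44B_1\theta\lambda$, and define from the current
remainder
\[
g_j=\sign((D\rho)_j)\,\big[|(D\rho)_j|-\beta\big]_+,\qquad
\Psi=\tfrac12\|g\|^2,\qquad \sJ=\{j:|(D\rho)_j|>\beta/2\}.
\]
The phase repeats the following rule.
\begin{itemize}
\item If $\|F^\T g\|\le\lambda^2/4$, add $D\rho-g$ to the coefficients of $F$,
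replace $\rho$ by $F^\T g$, and begin the next phase.
\item Otherwise $\|D^\T g\|>\lambda^2/40$. Let $v=D^\T g/\|D^\T g\|$ and reveal
the next row $f_t$. Call it \emph{usable} if $\|(Df_t)_{\sJ}\|^2\le\lambda/40$.
Set
\[
c_t=\lambda\sign(f_t^\T v)\min(|f_t^\T v|,\theta)
\]
if it is usable, and $c_t=0$ if not. Replace $\rho$ by $\rho-c_tf_t$, and put
$\zeta_t=c_t^2/\lambda^2\in[0,\theta^2]$.
\end{itemize}

\emph{Deterministic bounds.} A step of the second kind changes each entry of
$D\rho$ by at most $\lambda\theta\le\beta/2$. Entries outside $\sJ$ therefore
contribute nothing to $\Psi$ before or after the step. The function
$x\mapsto\frac12[|x|-\beta]_+^2$ has a $1$-Lipschitz derivative, and
$c_tf_t^\T v\ge c_t^2/\lambda$. So the change in $\Psi$ is at most
\[
-c_t(f_t^\T v)\|D^\T g\|+\tfrac12c_t^2\|(Df_t)_{\sJ}\|^2
\le-\frac{\lambda c_t^2}{40}+\frac{\lambda c_t^2}{80}=-\frac{\lambda c_t^2}{80}.
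\]
A phase begins with $\Psi\le\lambda^4/2$, so within it
$\sum_tc_t^2\le40\lambda^3$. Summing over all phases gives
\begin{equation}\label{eq:zeta}
\sum_tc_t^2\le\sum_t\zeta_t\le40\sum_\lambda\lambda\le80 .
\end{equation}
Since $\|X\|\le\sqrt B$, throughout a phase we have
\begin{equation}\label{eq:J}
\|\rho\|\le\lambda^2+\sqrt{40B\lambda^3}\le B_1\lambda^{3/2},\qquad
|\sJ|\le\frac{4\|\rho\|^2}{\beta^2}\le\frac{\lambda}{484\,\theta^2}.
\end{equation}
Suppose that the construction is completed. The coefficients of $F$ then have
maximum norm at most $\sum_\lambda\beta+\theta\le(88B_1+1)\theta$, and Euclidean
norm at most $\sum_\lambda B_1\lambda^{3/2}+1\le2B_1+1$. The other coefficients
have maximum norm at most $\theta$, and Euclidean norm at most $9$ by
\eqref{eq:zeta}. Thus $c$ has the required properties.

\emph{Probability of completion.} Consider a step of the second kind. The
quantities $\lambda$, $v$ and $\sJ$ are determined before $f_t$ is drawn. With
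$a=Uv$, inequality \eqref{eq:spread} and $\theta^2\omega_{t,i}\ge\pi_i/d$ give
\[
\E_t\min\big((f_t^\T v)^2,\theta^2\big)=h_t\sum_i\min(a_i^2,\theta^2\omega_{t,i})\ge h_t/3 .
\]
The rows of $D$ have norm at most one, so
$\E_t\|(Df_t)_{\sJ}\|^2\le h_t|\sJ|$ by \eqref{eq:iso}. By Markov's inequality
and \eqref{eq:J}, the row is unusable with conditional probability at most
$40h_t|\sJ|/\lambda\le h_t/(12\theta^2)$. Hence
$\E_t\zeta_t\ge h_t/3-h_t/12=h_t/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E_te^{-\zeta_t/\theta^2}\le e^{-h_t/(8\theta^2)} .
\]
Thus $\exp\big(\theta^{-2}\sum_t(h_t/8-\zeta_t)\big)$, with the sum taken over the
rows revealed so far, is a supermartingale that starts at one. If the sample runs
out of rows before the construction is complete, then $\sum_th_t\ge T-4.5$. In
that case \eqref{eq:zeta} gives $\sum_t(h_t/8-\zeta_t)\ge695.5/8-80>1$. This has
probability at most $e^{-1/\theta^2}$.

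\emph{Subspaces.} Apply the first claim to each point $w$ of a $1/2$-net of the
unit sphere of $V$ with at most $5^{Bd}$ points. The total failure probability is
at most $5^{Bd}e^{-K_0d}\le e^{-d}$. For each such $w$ and every $v$ we have
$w^\T v=c^\T Xv\le B_2N(Xv)$. Finally, $\|P_Vv\|\le2\max_ww^\T v$.
\end{proof}

\subsubsection{The Initial Estimate}
In Step~2, each of the two samples controls the outliers of the other. This
bounds the error in the norm $N$, which still permits a few large entries. The
median in Step~3 removes them.

\begin{lemma}\label{lem:init}
There is an absolute constant $C_0$ such that, for every $b$, we have
$\|z_{\rm init}-z^*\|\le C_0\|r\|$ with probability at least $1-13e^{-d}$.
\end{lemma}

\begin{proof}
We first show that if $\theta^2|\sO|\le3/4$, then all vectors $y,w$ satisfy
\begin{equation}\label{eq:nsp}
N(y-w)-N(y)\ge\tfrac12N(w)-\tfrac32\theta\|w_{\sO}\|_1-\tfrac32\|y_{\sO^c}\| .
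\end{equation}
Let $c^*$ attain the maximum defining $N(w)$. Let $c$ equal $\theta\sign(y)$ on
$\sO$ and $-c^*/2$ elsewhere. Then $c$ is admissible in \eqref{eq:norm}, so
\[
N(y-w)\ge c^\T(y-w)\ge\theta\|y_{\sO}\|_1-\theta\|w_{\sO}\|_1-\tfrac12\|y_{\sO^c}\|
+\tfrac12\big(N(w)-\theta\|w_{\sO}\|_1\big).
\]
Subtracting $N(y)\le\theta\|y_{\sO}\|_1+\|y_{\sO^c}\|$ gives \eqref{eq:nsp}.

Assume that Lemma~\ref{lem:barrier}(iii) holds for all four samples, with sets
$\sO_0,\dots,\sO_3$. Let $V_j$ be the span of the rows of $X_j$ indexed by
$\sO_j$. It is independent of the other three samples. Assume also that
\eqref{eq:subspace} holds for the six pairs $(V_0,X_j)$ and $(V_j,X_0)$,
$j=1,2,3$. These assumptions fail with total probability at most $10e^{-d}$. For
every $v$ and $j\in\{1,2,3\}$,
\[
\theta\|(X_0v)_{\sO_0}\|_1\le\theta\sqrt{Bd}\,\sqrt B\,\|P_{V_0}v\|
\le\frac{2BB_2}{\sqrt{K_0}}N(X_jv)=\tfrac16N(X_jv),
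\]
and the same holds with $0$ and $j$ exchanged.

Put $v_j=z_j-z^*$ and $\Lambda_j=N(X_0v_j)+N(X_jv_j)$. The objective in Step~2 is
no larger at $z_j$ than at $z^*$. Apply \eqref{eq:nsp} with
$(y,w,\sO)=(S_0r,X_0v_j,\sO_0)$ and with $(S_jr,X_jv_j,\sO_j)$, which is allowed
because $\theta^2Bd\le3/4$. Adding the two inequalities gives
$0\ge\frac12\Lambda_j-\frac14\Lambda_j-3\sqrt B\|r\|$, that is,
\begin{equation}\label{eq:Nerr}
N(X_0v_j)+N(X_jv_j)\le12\sqrt B\,\|r\| .
\end{equation}

Let $w_j=X_0v_j$, and let $\sJ_j$ index its $d$ entries of largest magnitude,
with ties broken by position. Removing the $d$ largest entries from a vector $y''$
leaves Euclidean norm at most $\|y''\|_1/\sqrt d=\sqrt{K_0}\,\theta\|y''\|_1$.
The second formula in \eqref{eq:norm} and \eqref{eq:Nerr} therefore give
\begin{equation}\label{eq:offJ}
\|(w_j)_{\sJ_j^c}\|\le\sqrt{K_0}\,N(w_j)\le C\|r\| .
\end{equation}
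Let $W_j$ be the span of the rows of $X_0$ indexed by $\sJ_j$. It depends only on
$S_0$ and $S_j$. With a further failure probability of at most $3e^{-d}$,
inequality \eqref{eq:subspace} thus holds for the pairs $(W_j,X_{j'})$ with
$1\le j<j'\le3$. Together with \eqref{eq:Nerr} it gives
\begin{equation}\label{eq:onJ}
\|(w_{j'})_{\sJ_j}\|\le\sqrt B\,\|P_{W_j}v_{j'}\|\le2\sqrt BB_2N(X_{j'}v_{j'})\le C\|r\| .
\end{equation}
Among three real numbers, at least two have magnitude no smaller than that of the
median. Hence, by \eqref{eq:offJ} and \eqref{eq:onJ},
\[
\|\med(w_1,w_2,w_3)\|^2\le\sum_{j<j'}\sum_t\min\big((w_j)_t^2,(w_{j'})_t^2\big)\le C\|r\|^2 .
\]
Finally, $z_{\rm init}-z^*=X_0^\dagger\med(w_1,w_2,w_3)$ and $\|X_0^\dagger\|\le1$.
\end{proof}

\subsubsection{Refinement and Projection}
\begin{lemma}\label{lem:refine}
Fix $b$ and $z$, and let $\eta'=(1+\gamma/5)\bar\epsilon$. With probability at
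least $1-3e^{-d}$, a refinement step returns a vector $z'$ with
\[
\|z'-z^*\|^2\le\eta'\big(\|r\|^2+\|z-z^*\|^2\big).
\]
\end{lemma}

\begin{proof}
The vector $y=b-Uz$ satisfies $U^\T y=z^*-z$ and
$\sum_i\pi_i\phi_i=\|y\|^2=\|r\|^2+\|z-z^*\|^2$. Let $\sT=\{i:\phi_i>\nu\}$. We
first show that, with probability at least $1-2e^{-d}$,
\begin{equation}\label{eq:threshold}
\nu\le K\|y\|^2/d\qquad\text{and}\qquad\pi(\sT)\le12d/K .
\end{equation}
The number $H$ of entries of the first list that lie in a fixed set $\sB$ is
binomial. Its mean is between $K\pi(\sB)$ and $2K\pi(\sB)$, and
$\E e^{\pm H}\le\exp((e^{\pm1}-1)\E H)$.

The set $\{i:\phi_i>K\|y\|^2/d\}$ has weight at most $d/K$. For this set,
$\Pr[H\ge5d]\le e^{2(e-1)d-5d}\le e^{-d}$, which gives the first inequality. Next
let $\nu_0$ be the largest of the values $\phi_j$ for which
$\pi(\{i:\phi_i\ge\nu_0\})\ge12d/K$. It exists because $\Pi\ge d/3$ and $K\ge36$.
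For the set $\{i:\phi_i\ge\nu_0\}$ we have
$\Pr[H<5d]\le e^{5d-12(1-1/e)d}\le e^{-d}$. If $H\ge5d$ then $\nu\ge\nu_0$, and
the maximality of $\nu_0$ gives the second inequality.

Condition on a first list that satisfies \eqref{eq:threshold}. The vector $Z$ in
\eqref{eq:Z} has mean $U^\T y-U^\T y_{\sT}$. By \eqref{eq:frac} applied to the
indicator of $\sT$,
\[
\|U^\T y_{\sT}\|\le\max_{a\in\sU}\|a_{\sT}\|\,\|y\|\le\sqrt{\eta+12\epsilon/K}\;\|y\| .
\]
The covariance of $Z$ satisfies $\Sigma\preceq\Pi\sum_{i\notin\sT}\phi_iu_iu_i^\T$.
Let $n=\lceil K^2\Pi\rceil$. By \eqref{SC1}, \eqref{eq:frac} and
\eqref{eq:threshold},
\[
\frac{\tr\Sigma}n\le\frac{\epsilon\|y\|^2}{K^2},\qquad
\frac{d\|\Sigma\|}n\le\frac{d\eta\nu+\epsilon\|y\|^2}{K^2}\le\frac{3\epsilon\|y\|^2}K .
\]
Since $n\ge K^2d/3$, Theorem~\ref{thm:mean} applies with failure probability
$e^{-d}$. It gives
\[
\|z'-z^*\|\le\big(\sqrt\eta+C\sqrt{\epsilon/K}\big)\|y\| .
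\]
We have $\eta\le(1+\gamma/10)\bar\epsilon$ and $\epsilon\le2\bar\epsilon$. So the
factor in parentheses is at most $\sqrt{\eta'}$ when $K\gamma^2$ exceeds a
sufficiently large absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The lists of each refinement step are independent of its input. Hence the
conclusions of Lemma~\ref{lem:init} and of all $n_*$ applications of
Lemma~\ref{lem:refine} hold, except with probability
$(13+3n_*)e^{-d}\le\delta/2$. In that case
\[
\|\hat z-z^*\|^2\le\Big(\frac{\eta'}{1-\eta'}+(\eta')^{n_*}C_0^2\Big)\|r\|^2 .
\]
Here $\eta'/(1-\eta')=(1+\gamma/5)\epsilon/(1-\gamma\epsilon/5)\le(1+\gamma/2)\epsilon$
and $(\eta')^{n_*}\le2\epsilon(3/5)^{n_*-1}$. The choice of $n_*$ therefore gives
\begin{equation}\label{eq:zhat}
\|\hat z-z^*\|^2\le(1+\gamma)\epsilon\|r\|^2 .
\end{equation}

By Lemma~\ref{lem:barrier}(ii), row $i$ is drawn at most $Cn_*K^2\pi_i$ times in
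expectation. It thus occurs with probability at most $Cn_*K^2\min(1,\pi_i)$. By
\eqref{eq:budget} and Markov's inequality, a draw in Step~1 is accepted with
probability at least $1/2$ for a suitable $C_\gamma$. Conditioning on acceptance
at most doubles the failure probability. So \eqref{eq:zhat} holds with
probability at least $1-\delta$, and this event does not involve $\sC$.

It remains to analyze Step~5, as in \cite{GKMMZ}. The points $\hat w=U^\T A\hat x$
and $w^*=U^\T Ax_{\sC}$ are the projections of $\hat z$ and $z^*$ onto the closed
convex set $U^\T A\sC$. With $\Delta=\hat w-w^*$, the optimality conditions give
$\Delta^\T(w^*-z^*)\ge0$ and $\Delta^\T(\hat w-\hat z)\le0$. Now
\[
\|A\hat x-b\|^2-\|r_{\sC}\|^2=\|\hat w-z^*\|^2-\|w^*-z^*\|^2=\|\Delta\|^2+2\Delta^\T(w^*-z^*).
\]
By the first condition, this is at least $\|\Delta\|^2=\|A(\hat x-x_{\sC})\|^2$.
By the second, it is at most
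$-\|\Delta\|^2+2\Delta^\T(\hat z-z^*)\le\|\hat z-z^*\|^2$. Together with
\eqref{eq:zhat} this proves \eqref{eq:main}.
\end{proof}

\paragraph{Discussion}
The chosen rows do not depend on $b$, so one draw serves all $n$ right hand sides
of an NMF or SymNMF update. Replacing $\delta$ by $\delta/n$ gives
\eqref{eq:main} for every column and adds $\log n$ to $L$. The same substitution
in \eqref{eq:source} asks for at least $kn/(\epsilon\delta)$ samples, which in
SymNMF exceeds the number of rows of the data matrix.

\section{Lower Bounds for Row Sampling}\label{sec:lower}
We now extract a feasible profile from an arbitrary method. Fix $\delta\le1/16$
and an $(\epsilon_0,\delta)$-method with $s$ rows, where
$\epsilon_0=\epsilon/(1+\gamma)$. Put
\begin{equation}\label{eq:eta0}
\eta_0=\frac{\epsilon_0}{1+\epsilon_0}=\frac{1+\epsilon}{1+\epsilon+\gamma}\,\bar\epsilon
\le(1-\gamma/3)\,\bar\epsilon .
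\end{equation}
Let $x_0$ be an interior point of $\sC$. Choose $\alpha>0$ so small that
$x_0+\alpha A^\dagger y\in\sC$ whenever $\|y\|^2\le8k$. For such $y$, the
constrained and unconstrained solutions for $b=Ax_0+\alpha y$ coincide. Run the
method on this $b$ and return $\hat z=U^\T A(\hat x-x_0)/\alpha$. This procedure
reads at most $s$ entries of $y$, and
\begin{equation}\label{eq:reduced}
\Pr\Big[\|\hat z-U^\T y\|^2\le\epsilon_0\big(\|y\|^2-\|U^\T y\|^2\big)\Big]\ge1-\delta
\qquad\text{whenever }\|y\|^2\le8k .
\end{equation}
If $A\ge0$ and $\sC=\R^k_+$, take $x_0=(1,\dots,1)^\T$. Then $Ax_0>0$, and all
these right hand sides are nonnegative for small $\alpha$. Only
\eqref{eq:reduced} is used below, so the last sentence of the theorem will follow
as well.

\subsection{The Cost of Confidence}
Let $\sS$ be the random set of entries read when $y=0$, and let
$q_i=\Pr[i\in\sS]$. Then $\sum_iq_i\le s$.

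\begin{lemma}\label{lem:hit}
If $a\in\sU$ and $\|a_{\sT}\|^2>\eta_0$, then
$\Pr[\sS\cap\sT=\emptyset]\le2\delta$. In particular, $q_i\ge7/8$ whenever
$l_i>\eta_0$.
\end{lemma}

\begin{proof}
For $y=a_{\sT}$ we have $\|U^\T y\|^2\ge(a^\T y)^2=\|y\|^4>\eta_0\|y\|^2$.
Equivalently, $\|U^\T y\|^2>\epsilon_0(\|y\|^2-\|U^\T y\|^2)$. So $\hat z=0$ is a
wrong answer for $y$, while it is the only correct answer for the input $0$. Run
the procedure on both inputs with the same random seed. If
$\sS\cap\sT=\emptyset$, the two runs coincide and one of them fails. This proves
the first claim. For the second, take $\sT=\{i\}$ and $a=Uu_i/\|u_i\|$.
\end{proof}

The entries of $\sS$ can be strongly dependent, so Lemma~\ref{lem:hit} for a
single set does not force that set to be hit $\Omega(L)$ times. We obtain the
factor $L$ by applying the lemma to a random subset.

\begin{lemma}\label{lem:P2}
The profile $p_i=\min(1,384q_i/\gamma)$ satisfies \eqref{P2}.
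\end{lemma}

\begin{proof}
Put $\sigma=\gamma/12$, so that $p_i=\min(1,32q_i/\sigma)$. Suppose that
\eqref{P2} fails for some $a\in\sU$. Each index whose term is positive has
$p_i<1$ and $\epsilon p_i/L<a_i^2$. For such an index,
\[
q_i<\frac\sigma{32},\qquad q_i<\frac{\sigma La_i^2}{32\epsilon},\qquad
a_i^2\le l_i\le\eta_0\le\bar\epsilon,
\]
where the bound on $l_i$ follows from Lemma~\ref{lem:hit}. The sum of $a_i^2$
over these indices exceeds $\bar\epsilon$. So they contain a subset $\sB$ whose
mass $\mu=\|a_{\sB}\|^2$ lies in $(\bar\epsilon,2\bar\epsilon]$. Then
$\E|\sS\cap\sB|\le\sigma L/16$ and $\E\|a_{\sS\cap\sB}\|^2\le\sigma\mu/32$. By
Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:few}
|\sS\cap\sB|\le\sigma L/4\qquad\text{and}\qquad\|a_{\sS\cap\sB}\|^2\le\sigma\mu .
\end{equation}

Form $\sT$ by deleting each element of $\sB$ with probability $\sigma$,
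independently of the other elements and of $\sS$. Condition on a set $\sS$
satisfying \eqref{eq:few}. All of $\sS\cap\sB$ is deleted with probability at
least $\sigma^{\sigma L/4}\ge e^{-L/10}$, because $\sigma\log(1/\sigma)\le1/e$.
Independently, the mass deleted from $\sB\setminus\sS$ is at most $2\sigma\mu$
with probability at least $1/2$. If both events occur, then
$\sS\cap\sT=\emptyset$ and, by \eqref{eq:eta0},
\[
\|a_{\sT}\|^2\ge(1-3\sigma)\mu>(1-\gamma/4)\bar\epsilon\ge\eta_0 .
\]
On the other hand, we may condition on $\sT$ and apply Lemma~\ref{lem:hit}. The
two estimates give
\[
\tfrac14e^{-L/10}\le\Pr\big[\sS\cap\sT=\emptyset,\ \|a_{\sT}\|^2>\eta_0\big]\le2\delta .
\]
Thus $\delta^{9/10}\ge e^{-1/10}/8>1/9$, which is false for $\delta\le1/16$.
\end{proof}

\subsection{The Cost of Accuracy}
Condition \eqref{P1} does not involve $\delta$. We handle it by the standard
device of a Gaussian prior.

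\begin{lemma}\label{lem:P1}
We have $\sum_i\min(1,l_i/\epsilon)\le770s$.
\end{lemma}

\begin{proof}
First, $s\ge k$. Indeed, on an input $y=Uz$ with $\|z\|\le1$, success means
$\hat z=z$. Fix the seed and a set $\sB$ of fewer than $k$ rows. The vectors $z$
for which the procedure reads exactly $\sB$ and succeeds meet each translate of
$\{z:u_i^\T z=0\text{ for }i\in\sB\}$ at most once, so they form a null set. If
$s<k$, the procedure would therefore fail almost surely for $z$ uniform in the
unit ball, contrary to \eqref{eq:reduced}.

By Lemma~\ref{lem:hit}, at most $8s/7$ rows have $l_i>\epsilon$. Let
$\sL=\{i:l_i\le\epsilon\}$ and $\xi=\sum_{i\in\sL}l_i\le k$. It suffices to prove
$\xi\le768s\epsilon$, and we may assume that $s\epsilon\le\xi/2$. Take
\[
y_i=u_i^\T z+\sqrt{l_i}\,g_i\quad(i\in\sL),\qquad y_i=0\quad(i\notin\sL),
\]
where $z\in\R^k$ and the $g_i$ are independent standard Gaussians. Condition on
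the seed and on the entries read, and let $\sB$ be their index set. The choice of
$\sB$ is a function of the seed and the observed values, so it carries no further
information. Conditionally, $z$ is Gaussian with covariance $H^{-1}$, and the
unread $g_i$ remain independent standard Gaussians. Moreover, $U^\T y$ is the sum
of a known vector, $Gz$, and a linear function of the unread $g_i$. Here
\[
H=I+\sum_{i\in\sL\cap\sB}\frac{u_iu_i^\T}{l_i},\qquad G=\sum_{i\in\sL\setminus\sB}u_iu_i^\T .
\]
We have $\tr H\le k+s\le2s$ and $\tr G\ge\xi-s\epsilon\ge\xi/2$. Thus the error
$Z=\hat z-U^\T y$ is conditionally Gaussian, and by the Cauchy--Schwarz
inequality its covariance $\Sigma$ satisfies
\[
\tr\Sigma\ge\tr(GH^{-1}G)\ge\frac{(\tr G)^2}{\tr H}\ge\frac{\xi^2}{8s}.
\]
For a Gaussian vector with any mean,
$\E e^{-t\|Z\|^2}\le\det(I+2t\Sigma)^{-1/2}\le(1+2t\tr\Sigma)^{-1/2}$. With
$t=6/\tr\Sigma$, this shows that $\|Z\|^2\le\tr\Sigma/12$ has conditional
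probability at most $\sqrt{e/13}<1/2$. Hence
$\Pr[\|Z\|^2\le\xi^2/(96s)]<1/2$.

Also $\E\|y\|^2=2\xi$, so $\|y\|^2\le8\xi$ with probability at least $3/4$. By
\eqref{eq:reduced}, $\Pr[\|Z\|^2\le8\epsilon\xi]\ge3/4-\delta>1/2$. Comparing the
two bounds gives $8\epsilon\xi>\xi^2/(96s)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The entrywise maximum of the profile in Lemma~\ref{lem:P2} and the profile
$\min(1,l_i/\epsilon)$ is feasible. By Lemma~\ref{lem:P1}, its sum is at most
$384s/\gamma+770s\le1200s/\gamma$.
\end{proof}

\section{Results for Specific Matrices}\label{sec:examples}
This section evaluates $\Phi$ in several cases. Let $s^*(A)$ be the least number
of rows of an $(\epsilon,\delta)$-method for NLS. For $\epsilon\le1/2$ and
$\delta\le1/16$, Theorem~\ref{thm:main} with $\gamma=1$ gives
\begin{equation}\label{eq:sandwich}
\Phi(A,2\epsilon,\delta)/C\le s^*(A)\le C\,\Phi(A,\epsilon/2,\delta).
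\end{equation}

\subsection{Profiles Based on Leverage Scores}
For $a\in\sU$, let $Y_a$ be the random variable $ka_i^2/l_i$, where $i$ is drawn
with probability $l_i/k$. It has mean one and takes values in $[0,k]$.

\begin{corollary}\label{cor:explicit}
Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\kappa\ge1$. The profile
$p_i=\min(1,nl_i/k)$ is feasible, and hence $\Phi(A,\epsilon,\delta)\le n$, in
each of the following cases.
\begin{enumerate}
\item[(i)] $A$ is arbitrary and $n=kL/\epsilon$.
\item[(ii)] $\E Y_a^2\le\kappa$ for all $a\in\sU$, and
$n=k/\epsilon+\kappa L/\epsilon^2$.
\item[(iii)] $\Pr[Y_a>t]\le2e^{-t/\kappa}$ for all $a\in\sU$ and $t\ge0$, and
$n=\big(k+\kappa L\log(4\kappa/\epsilon)\big)/\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{P1} holds because $n\ge k/\epsilon$. The terms of \eqref{P2}
with $p_i=1$ vanish, and the others sum to at most $\E[Y_a-t]_+$ with
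$t=\epsilon n/L$. In case (i) this is zero. In case (ii) it is at most
$\E Y_a^2/(4t)\le\epsilon/4$. In case (iii) it is at most
$2\kappa e^{-t/\kappa}\le\epsilon/2$. Finally, $\epsilon/2\le\bar\epsilon$.
\end{proof}

\subsection{Matrices with Equal Leverage Scores}
Let $m$ be a multiple of $k2^{k-1}$, and let $\mathbf 1$ be the all ones vector
of length $m/k$. We compare three matrices with entries in $\{0,1\}$. The first
is the cluster indicator matrix $A_{\rm blk}=I_k\otimes\mathbf 1$. The second,
$A_{\rm cube}$, is $m\times k$ and contains each row $(1,w^\T)$,
$w\in\{0,1\}^{k-1}$, equally often. The third, $A_{\rm mix}$, is block diagonal
with blocks $A_{\rm cube}$ and $\mathbf 1$. Replacing the zeros of $A_{\rm cube}$
by $-1$ keeps its range and makes its columns orthogonal. It follows that every
leverage score of all three matrices equals $k/m$.

\begin{corollary}\label{cor:three}
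Let $\epsilon\le1/4$ and $\delta\le1/16$. Then, with absolute implied constants,
\[
s^*(A_{\rm blk})=\Theta\Big(\min\Big\{m,\frac{kL}\epsilon\Big\}\Big),\qquad
s^*(A_{\rm cube})=\Theta\Big(\min\Big\{m,\frac{k+L\min(k,\log(1/\epsilon))}\epsilon\Big\}\Big).
\]
Moreover, $s^*(A_{\rm mix})=O\big((k+L\log(1/\epsilon))/\epsilon\big)$, whereas
every nonadaptive $(\epsilon,\delta)$-method for $A_{\rm mix}$ that reads all
rows with the same probability needs $\Omega(\min\{m,kL/\epsilon\})$ rows.
\end{corollary}

\begin{proof}
The stated expressions change by a constant factor when $\epsilon$ is doubled or
halved. By \eqref{eq:sandwich}, the claims about $s^*$ follow once we prove the
same estimates for $\Phi$ for all $\epsilon\le1/2$.

For the upper bounds we use $\Phi\le m$ and Corollary~\ref{cor:explicit}. For
$A_{\rm cube}$, the variable $Y_a$ is distributed as the square of a Rademacher
sum of unit variance. Hoeffding's inequality then gives case (iii) with
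$\kappa=2$. For $A_{\rm mix}$, concatenate feasible profiles of the two blocks.
The result is feasible, because a unit vector in the range has the form
$(\alpha a',\beta a'')$ with $a',a''$ unit vectors in the ranges of the blocks
and $\alpha^2+\beta^2=1$, and because $[\alpha^2x-y]_+\le\alpha^2[x-y]_+$ for
$y\ge0$.

For the lower bounds, suppose that some $a\in\sU$ is constant on a set $\sT$ and
has $\mu=\|a_{\sT}\|^2\ge2\epsilon$. Keeping only the terms of \eqref{P2} in
$\sT$ gives $\mu-(\mu/|\sT|+\epsilon/L)\sum_{i\in\sT}p_i\le\mu/2$, and so
\begin{equation}\label{eq:piece}
\sum_{i\in\sT}p_i\ge\tfrac14\min\big(|\sT|,\ \mu L/\epsilon\big).
\end{equation}
For $A_{\rm blk}$, sum \eqref{eq:piece} over the $k$ clusters, each with $\mu=1$.
For $A_{\rm cube}$, let $j=\min(k,\lfloor\log_2(1/\epsilon)\rfloor)$, and split
the rows into $2^{j-1}$ classes according to their first $j$ entries. For each
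class, add the first $j$ columns of the $\pm1$ matrix with the signs of that
class, and divide by $\sqrt{jm}$. This unit vector equals $\sqrt{j/m}$ on the
class, so $\mu=j2^{1-j}\ge2\epsilon$. Summing \eqref{eq:piece} over the classes
gives $\Phi\ge\frac14\min(m,jL/\epsilon)$. Condition \eqref{P1} gives
$\Phi\ge\min(m,k/\epsilon)$.

Finally, suppose that a nonadaptive method for $A_{\rm mix}$ with $s$ rows reads
every row with probability $q$. Then $q\le s/m$. By Lemma~\ref{lem:P2} with
$\gamma=1$, the constant profile $\min(1,384q)$ satisfies \eqref{P2} at accuracy
$2\epsilon$. Applying \eqref{eq:piece} to the last block gives
$384s/k\ge\frac14\min(m/k,L/(2\epsilon))$.
\end{proof}

\paragraph{Discussion}
Fix $\epsilon$ and take $\delta=e^{-k}$. Then $A_{\rm blk}$ needs $\Theta(k^2)$
rows, which matches the bound obtained by repetition. The matrix $A_{\rm cube}$
has the same leverage scores and needs only $\Theta(k)$. For $A_{\rm mix}$,
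$O(k)$ rows suffice. However, leverage score sampling and its thresholded hybrid
version treat all rows of $A_{\rm mix}$ alike, so they need $\Omega(k^2)$ rows
with any solver.

\section{Conclusion}
For every matrix and every failure probability $\delta\le1/16$, the number of
rows needed for NLS is given by the convex program $\Phi$, up to a factor
$C_\gamma$ in the number of rows and a factor $1+\gamma$ in the accuracy. The
same holds for least squares over any closed convex set with nonempty interior.
Within these factors, adaptive access to the right hand side gives no advantage.

The result concerns sample complexity. The constants are large, and we do not
claim that Robust-NLS is faster in practice than the method of \cite{HABP}. Our
procedure for finding a nearly optimal profile for a general matrix is polynomial
in $m$ but exponential in $k$. We leave open whether it can be made polynomial in
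both.

\appendix
\section{A Theorem on Mean Estimation}\label{app:mean}
The existence of the following estimator is due to Lugosi and Mendelson
\cite{LM}. The polynomial time version is \cite[Theorem~1.2]{Hop}.

\begin{theorem}\label{thm:mean}
There is an absolute constant $C$ with the following property. For all
$n,k\in\mathbb N$ and $\delta'\in(2^{-n/C},1)$, there is an algorithm with
running time $O(nk)+(k\log(1/\delta'))^{O(1)}$ that, given $n$ independent copies
of any random vector $Z\in\R^k$ with mean $\mu$ and covariance $\Sigma$, returns
a vector $\hat\mu$ such that
\[
\|\hat\mu-\mu\|\le C\Big(\sqrt{\frac{\tr\Sigma}n}+\sqrt{\frac{\|\Sigma\|\log(1/\delta')}n}\Big)
\]
with probability at least $1-\delta'$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan
sparsifiers}, SIAM J. Comput., 41 (2012).
\bibitem{CT} E.~J. Cand\`es and T.~Tao, \emph{Decoding by linear programming},
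IEEE Trans. Inform. Theory, 51 (2005).
\bibitem{CP} X.~Chen and E.~Price, \emph{Active regression via linear-sample
sparsification}, COLT, 2019. arXiv:1711.10051.
\bibitem{CD} A.~Chkifa and M.~Dolbeault, \emph{Randomized least-squares with
minimal oversampling and interpolation in general spaces}, arXiv:2306.07435, 2023.
\bibitem{GKMMZ} A.~Gajjar, S.~Kumar, A.~Makkar, C.~Musco, and Y.~Zhou,
\emph{Improved leverage score sampling for constrained active linear regression},
arXiv:2611.23801, 2026.
\bibitem{Gross} D.~Gross, \emph{Recovering low-rank matrices from few coefficients
in any basis}, IEEE Trans. Inform. Theory, 57 (2011).
\bibitem{HABP} K.~Hayashi, S.~G. Aksoy, G.~Ballard, and H.~Park, \emph{Randomized
algorithms for symmetric nonnegative matrix factorization}, arXiv:2402.08134, 2024.
\bibitem{Hop} S.~B. Hopkins, \emph{Mean estimation with sub-Gaussian rates in
polynomial time}, Ann. Statist., 48 (2020). arXiv:1809.07425.
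\bibitem{HS} D.~Hsu and S.~Sabato, \emph{Loss minimization and parameter
estimation with heavy tails}, J. Mach. Learn. Res., 17 (2016).
\bibitem{KR} R.~J. Kunsch and D.~Rudolf, \emph{Optimal confidence for Monte Carlo
integration of smooth functions}, arXiv:1809.09890, 2018.
\bibitem{LK} B.~W. Larsen and T.~G. Kolda, \emph{Practical leverage-based sampling
for low-rank tensor decomposition}, SIAM J. Matrix Anal. Appl., 43 (2022).
\bibitem{LS} Y.~T. Lee and H.~Sun, \emph{Constructing linear-sized spectral
sparsification in almost-linear time}, SIAM J. Comput., 47 (2018).
\bibitem{LM} G.~Lugosi and S.~Mendelson, \emph{Sub-Gaussian estimators of the mean
of a random vector}, Ann. Statist., 47 (2019).
\bibitem{LM2} G.~Lugosi and S.~Mendelson, \emph{Risk minimization by
median-of-means tournaments}, J. Eur. Math. Soc., 22 (2020).
\bibitem{LV} Yu.~Lyubarskii and R.~Vershynin, \emph{Uncertainty principles and
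vector quantization}, IEEE Trans. Inform. Theory, 56 (2010). arXiv:math/0611343.
\bibitem{MMWY} C.~Musco, C.~Musco, D.~P. Woodruff, and T.~Yasuda, \emph{Active
linear regression for $\ell_p$ norms and beyond}, FOCS, 2022. arXiv:2111.04888.
\bibitem{PPP} A.~Parulekar, A.~Parulekar, and E.~Price, \emph{L1 regression with
Lewis weights subsampling}, arXiv:2105.09433, 2021.
\end{thebibliography}
\end{document}
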